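\documentclass[11pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\LW}{\text{\normalfont LW}}
\newcommand{\calS}{\mathcal{S}}

\title{\bf A short proof of the pure liquid price of anarchy bound\\
for simple combinatorial auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit auctions that sell each item separately to its highest bidder, for a
price no larger than her bid. Voudouris (2020) showed that if the players have
monotone subadditive valuations and never bid above their values or budgets,
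then every pure equilibrium attains at least half of the optimal liquid welfare.
We give a proof of this theorem that takes a few lines and has no case analysis.
We price the items just above the winning bids, and let each player bid these
prices on a bundle that maximizes her budget-capped value minus its price. One
inequality shows that this deviation respects both her values and her budget,
and the choice of the bundle gives the required utility. The proof needs neither
continuity nor monotonicity of the payments.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the sale of indivisible items through simultaneous single-item
auctions, such as first or second price auctions, to players who value bundles
and have limited budgets. The usual measure of efficiency here is the
{\em liquid welfare} \citep{DP14,ST13}, in which a player counts for her value
or her budget, whichever is smaller. The {\em liquid price of anarchy} compares
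the best allocation to the worst equilibrium under this measure.

For pure equilibria without overbidding, \citet{AFGR17} proved a bound of $2$
for first and second price auctions with fractionally-subadditive valuations.
The main theorem of \citet{V20} extends the bound to monotone subadditive
valuations, and to a broad class $\calS$ of auctions. Its proof builds on a
pruning argument of \citet{BR11}; see also \citet{FFGL13}. A player starts from
her bundle in the optimal allocation, discards a maximal subset that is worth no
more than the competing bids on it, and outbids the others on the remainder. An
argument by contradiction shows that these bids do not exceed her values, and a
second use of subadditivity accounts for the discarded items. The budget plays
no part in this construction, and so it has to be dealt with afterwards.

\begin{example}\label{ex:cap}
An additive player with budget $2$ has value $2$ for each of three items, and
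must pay $1$ for each item that she wins. Pruning discards nothing, and asks her
to spend $3$, which she cannot afford. Now cap her values at her budget, so that
every non-empty bundle is worth $2$. Capped value minus price is maximized by a
single item, which she can afford.
\qed
\end{example}

\subsection{Our contribution}
We show that the choice made at the end of Example~\ref{ex:cap} always works,
and that it yields the whole upper bound of \citet[Theorem~2]{V20}; see
Section~\ref{sec:upper}. The deviation that we use does not depend on the
optimal allocation, and the following parts of the earlier proof disappear.
\begin{itemize}
\item {\em The pruning argument.} No items are discarded and later accounted
for. Our bundle is at least as profitable as the player's optimal bundle by
definition, and subadditivity is applied once.
\item {\em Both case distinctions.} The earlier proof separates affordable from
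unaffordable deviations, and then players whose equilibrium value exceeds their
budget from the rest. Our deviation is always affordable, and one chain of
inequalities serves all players.
\item {\em The appeal to continuity.} Our deviating player outbids the others
strictly, so ties do not matter. All we need from a payment is that it lies
between zero and the winning bid.
\end{itemize}
The same proof covers all monotone valuations if overbidding is forbidden only
on the bundle that a player wins (Corollary~\ref{cor:weak}). For completeness,
in Section~\ref{sec:lower} we use a variant of an instance of \citet{V20} to
verify that the factor $2$ is tight for the auctions in $\calS$ that break ties
by a fixed order of the players.

\subsection{Other related work}
The ingredients of our proof have appeared before; what we add is the
observation that together they remove the steps listed above. It is known that
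every part of a bundle demanded by a subadditive player is worth at least its
price. \citet[Section~2.2]{DK17} use this fact to construct bids for
best-response dynamics without budgets, and bundles with this property also
occur in posted-price mechanisms \citep{D07}. Lemma~\ref{lem:demand} is this
fact, applied to the capped valuation.

\citet[Lemmas~3.1 and~3.3]{FLP19} show that capping preserves subadditivity,
and prove the counterpart of our inequality~\eqref{eq:player} for a buyer who
picks her best affordable bundle at posted prices. They point out that a bundle
demanded under the capped valuation need not be the one that the buyer prefers.
This is an obstacle to truthfulness, but it is harmless here, since a deviation
does not have to be a best response. Our last step, which charges the winning
bids to the equilibrium welfare, is standard \citep{CKS16,BR11}.

Without budgets, \citet{FKL12} obtained the factor $2$ for pure equilibria of
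second price auctions with general valuations, under weak no-overbidding;
Corollary~\ref{cor:weak} is a budgeted analogue. Beyond pure equilibria,
\citet{KST26} prove a bound of $3$ for coarse correlated equilibria of
simultaneous first price auctions with subadditive valuations and budgets. Our
proofs do not rely on any of the cited results.

\section{Preliminaries}\label{sec:prelim}
An instance consists of $n$ {\em players} and $m$ {\em items}. Player $i$ is
described by a {\em budget} $c_i \geq 0$ and a {\em valuation}
$v_i:2^{[m]}\to\mathbb{R}_{\geq 0}$. Unless stated otherwise, $v_i$ is
{\em monotone} ($v_i(S)\leq v_i(T)$ for $S\subseteq T$) and {\em subadditive}
($v_i(S\cup T)\leq v_i(S)+v_i(T)$ for all $S,T$). Her {\em capped valuation} is
$$w_i(S)=\min\{v_i(S),c_i\}.$$
It inherits both properties, because $\min\{\cdot,c_i\}$ is non-decreasing and
$\min\{\alpha+\beta,c_i\}\leq\min\{\alpha,c_i\}+\min\{\beta,c_i\}$ for
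$\alpha,\beta\geq 0$. An {\em allocation} $\XX=(X_1,\dots,X_n)$ is a partition
of the items, and its {\em liquid welfare} is $\LW(\XX)=\sum_i w_i(X_i)$. For a
vector $\yy$ indexed by the items, we write $\yy(S)=\sum_{j\in S}y_j$.

In an auction of the class $\calS$, player $i$ submits bids
$\bb_i=(b_{ij})_{j\in[m]}\in\mathbb{R}^m_{\geq 0}$. Each item goes to a highest
bidder, with ties resolved by an arbitrary deterministic rule. The winner pays
an amount between $0$ and her bid, given by a continuous and non-decreasing
function of the bids on that item; the others pay nothing for it. Let $\XX(\bb)$
be the allocation under the bid matrix $\bb$. The {\em utility} $u_i(\bb)$ is
the value under $v_i$ of the bundle that $i$ wins minus her total payment, and
is $-\infty$ if that payment is above $c_i$.

A bid vector $\yy$ is {\em conservative} for player $i$ if
\begin{equation}\label{eq:conservative}
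\yy(S)\leq w_i(S)
\end{equation}
for every bundle $S$. A (pure) {\em equilibrium} is a matrix $\bb$ of
conservative bid vectors such that $u_i(\bb)\geq u_i(\yy,\bb_{-i})$ for every
player $i$ and every $\yy$ that is conservative for her. Allowing further
deviations would only shrink the set of equilibria, so upper bounds carry over.
One may also impose \eqref{eq:conservative} only on the bundle that the player
wins against the bids of the others; we then call her bids {\em weakly
conservative}. We cover this version too.

The {\em pure liquid price of anarchy} of an auction is the least $\rho$ such
that, in every instance, every equilibrium $\bb$ satisfies
$\max_{\OO}\LW(\OO)\leq\rho\cdot\LW(\XX(\bb))$. The {\em pure liquid price of
stability} is the least $\rho$ such that this holds for some equilibrium of
every instance that has one.

\section{Upper bounds for auctions in $\calS$}\label{sec:upper}
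We begin with a single player, and show that it is always conservative for her
to bid the prices on a bundle that her capped valuation demands.

\begin{lemma}\label{lem:demand}
Let $\qq\in\mathbb{R}^m_{\geq 0}$, and let $D$ maximize $w_i(D)-\qq(D)$ over all
bundles. The vector $\yy$ that equals $\qq$ on $D$ and $0$ elsewhere is
conservative for player $i$.
\end{lemma}

\begin{proof}
For every bundle $S$,
$$\yy(S)=\qq(D)-\qq(D\setminus S)\leq w_i(D)-w_i(D\setminus S)\leq w_i(S).$$
The first inequality holds by the choice of $D$, and the second because $w_i$ is
monotone and subadditive.
\end{proof}

The main theorem follows by setting the prices just above the winning bids.

\begin{theorem}[\citealp{V20}]\label{thm:upper}
For conservative players with monotone subadditive valuations, every auction in
$\calS$ has pure liquid price of anarchy at most $2$.
\end{theorem}

\begin{proof}
Let $\bb$ be an equilibrium, $\XX=\XX(\bb)$, and $\OO$ any allocation. Fix
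$\delta>0$ and set $q_j=\delta+\max_{\ell} b_{\ell j}$ for every item $j$.

For a player $i$, take $D$ and $\yy$ as in Lemma~\ref{lem:demand}. By deviating
to the conservative vector $\yy$, she wins every item of $D$ and pays in total
at most $\qq(D)=\yy([m])\leq c_i$. Hence,
$$v_i(X_i)\geq u_i(\bb)\geq u_i(\yy,\bb_{-i})\geq w_i(D)-\qq(D)
\geq w_i(O_i)-\qq(O_i).$$
The last expression is also at most $c_i$, and so
\begin{equation}\label{eq:player}
w_i(X_i)\geq w_i(O_i)-\qq(O_i).
\end{equation}
Summing over the players, and using that $i$ is a highest bidder on the items of
$X_i$ and that $\bb_i(X_i)\leq w_i(X_i)$, we get
$$\LW(\OO)-\LW(\XX)\leq\qq([m])=m\delta+\sum_i\bb_i(X_i)\leq m\delta+\LW(\XX).$$
Since $\delta>0$ was arbitrary, $\LW(\OO)\leq 2\,\LW(\XX)$.
\end{proof}

We did not use that the payments are continuous or non-decreasing. Moreover, the
equilibrium bids had to satisfy \eqref{eq:conservative} only on the bundles
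$X_i$, whereas the deviations satisfy it on all bundles. The proof therefore
applies verbatim to weakly conservative players. For them, even subadditivity
can be dropped.

\begin{corollary}\label{cor:weak}
Consider an auction in $\calS$ and monotone valuations that need not be
subadditive. If all bids in $\bb$ are weakly conservative and no player gains by
a weakly conservative deviation, then $\LW(\OO)\leq 2\,\LW(\XX(\bb))$ for every
allocation $\OO$.
\end{corollary}

\begin{proof}
Define $\qq$, $D$ and $\yy$ as above, and let $Y\supseteq D$ be the bundle that
$i$ wins with $\yy$. Comparing $D$ with the empty bundle gives
$\qq(D)\leq w_i(D)$, and thus $\yy(Y)=\qq(D)\leq w_i(Y)\leq c_i$. So $\yy$ is
weakly conservative and affordable. With this in place of
Lemma~\ref{lem:demand}, the proof of Theorem~\ref{thm:upper} is unchanged.
\end{proof}

\section{Lower bounds for auctions in $\calS$}\label{sec:lower}
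We now check that the constant cannot be improved. The instance is a small
variation of the one in \citet[Theorem~4]{V20}, which in turn derives from
\citet{AFGR17}. The assumption on ties serves only to guarantee that an
equilibrium exists.

\begin{theorem}\label{thm:lower}
For conservative players, every auction in $\calS$ that breaks ties by a fixed
order of the players has pure liquid price of stability at least $2$, even with
two additive players and two items.
\end{theorem}

\begin{proof}
Let $\varepsilon\in(0,1)$, and let player $1$ be the one favored in ties. Her
values for the items are $(1,1)$, those of player $2$ are $(0,1-\varepsilon)$,
and both budgets are $1$. Giving item $i$ to player $i$ yields liquid welfare
$2-\varepsilon$.

A conservative player $2$ bids $0$ on item $1$ and at most $1-\varepsilon$ on
item $2$. The conservative vector $(\varepsilon/3,\,1-2\varepsilon/3)$ then wins
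both items for player $1$ and gives her utility above $1$, which she cannot get
from fewer items. Hence she wins both items in every equilibrium, and the liquid
welfare is $1$.

Finally, it is an equilibrium for both players to bid $(0,1-\varepsilon)$. No
conservative vector wins anything for player $2$. Player $1$ has utility above
$1$, so she does not want to lose an item, and keeping both requires bids at
least as high as her current ones, which cannot lower her payment. Letting
$\varepsilon\to 0$ proves the claim.
\end{proof}

\section{Conclusions and possible extensions}\label{sec:open}
The bound of $2$ for pure equilibria of conservative subadditive players follows
from one deviation: bid the prices on a bundle demanded by the capped valuation.
The argument needs the competing bids to be fixed, both to choose this bundle
and to pass from $v_i(X_i)$ to $w_i(X_i)$. It therefore gives no bound for mixed
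or Bayes-Nash equilibria, and it does not address the existence of pure ones. It
would be interesting to know whether similar deviations can also shorten the
analysis of these more general equilibrium concepts.

\end{document}
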